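# The Price of Forgetting: Exact Fluctuation Floors and an Iterated-Logarithm Law in Adaptive Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The online quantile tracker keeps the null variance of its alarm count bounded, however long the window. It also never forgets its initial condition. We ask how small this variance can be for a monitor that does forget. Let $m(n)$ be the probability that the present alarm changes when all but the last $n$ inputs are resampled. First, if $m(n)=O(n^{-a})$ with $0<a<1$, every monitor of level $\alpha$ has count variance at least
$$(\kappa-o(1))\,\frac{\log\log L}{\log(1/a)}$$
over $L$ steps. Here $\kappa=1/6$ for irrational $\alpha$, and $\kappa=(1-b^{-2})/6$ when $\alpha$ has denominator $b$. Second, the rate $1/n$ is critical: at that rate the least variance has order $\log L$, and any faster rate forces order $L$. Third, a distribution-free modification of the tracker attains the $\log L$ order and the $\log\log L$ constant. It keeps the exact level, step budget and ramp rate of the original. The same argument gives the exact leading term for every regular forgetting rate slower than $1/n$.

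## 1 Introduction

A self-calibrating monitor moves its threshold so that alarms occur at a prescribed rate $\alpha$. The standard example is the quantile tracker [1, 2],
$$e_t=\mathbf 1\{s_t>q_t\},\qquad q_{t+1}=q_t+\eta(e_t-\alpha). \tag{1}$$
Atarmla [3] observed that its certificate, the alarm rate over $L$ steps, fluctuates on the scale $1/L$. He showed that this shortens the window needed to resolve a slow ramp from quadratic to linear in the inverse slope.

The tracker also conserves $q_t/\eta+\alpha t$ modulo one. Two replicas started with different values of this phase never merge, even when fed the same scores forever. Yet a monitor is often required to forget, so that a restarted replica comes to agree with the original and an old error has no lasting effect. How much of the $1/L$ law can such a monitor keep?

A classical theorem on one-dimensional particle systems implies that it cannot keep all of it [4], but gives no rate. We determine the rate, over all monitors. Our contributions are the following.

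1. **An exact floor.** Forgetting costs variance $\kappa$ on each rung of a ladder of time scales, whose spacing is set by the forgetting rate (Lemma 1, Theorem 1). For power laws this gives an iterated logarithm.
2. **A critical rate.** If $\limsup n\,m(n)$ is below an absolute constant, the variance is linear (Theorem 2). The floor therefore jumps from $\log L$ to $L$ at the rate $1/n$.
3. **A tracker that attains the floor.** Adding a data-independent dither to (1) achieves the sharp constant under every noise law (Theorem 3). The evidence identities of [3] are preserved (Proposition 1).

Section 2 defines memory. Section 3 proves the floors and Section 4 attains them. Section 5 works out the main cases. Sections 6 and 7 cover earlier work and what remains open.

## 2 Setting

Under the null, the scores are $s_t=\xi_t$, i.i.d. with distribution function $F$. The input $\omega_t$ consists of $\xi_t$ and an independent random seed, and the inputs are i.i.d. A *monitor* is a $\{0,1\}$-valued sequence $(e_t)_{t\in\mathbb Z}$, jointly stationary with the inputs, with $\mathbb Ee_t=\alpha\in(0,1)$. It may depend on $F$. Write
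$$h_t=\sum_{s=1}^t(e_s-\alpha),\qquad V(L)=\mathbb Eh_L^2 .$$
The certificate has standard deviation $\sqrt{V(L)}/L$, so the $1/L$ law says that $V$ is bounded.

The *memory* of the monitor is the nonincreasing sequence
$$m(n)=2\,\mathbb E\operatorname{Var}(e_0\mid\omega_{-n+1},\dots,\omega_0)=\mathbb E\big|e_0-\mathbb E[e_0\mid\omega_{-n+1},\dots,\omega_0]\big| .$$
The monitor *forgets* if $m(n)\to0$. In that case $e_0$ is a function of $(\omega_t)_{t\le0}$, and $m(n)$ is the probability that $e_0$ changes when all but the last $n$ inputs are replaced by independent copies. This coupling gives
$$|\operatorname{Cov}(e_0,e_d)|\le m(d),\qquad\text{hence}\qquad V(n)=o(n^2). \tag{2}$$

Let $G$ be the closed subgroup of $\mathbb R/\mathbb Z$ generated by $\alpha$. Let $\kappa$ be twice the variance of a uniform element of $G$, represented in $[0,1)$. Thus $\kappa=(1-b^{-2})/6$ if $\alpha$ has denominator $b$ in lowest terms, and $\kappa=1/6$ if $\alpha$ is irrational.

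An *envelope* is a continuous function $g$ on some $[x_0,\infty)$, $x_0\ge2$, that decreases strictly to $0$ and for which $xg(x)$ is nondecreasing and at least $2$. It is *slow* if $xg(x)\to\infty$. Define $\Psi$ by $g(\Psi(x))=1/x$. Then $\Psi(x)/x=\Psi(x)g(\Psi(x))$ is nondecreasing and at least $2$, and it tends to infinity if $g$ is slow. The *ladder* of $g$ and its counting function are
$$\ell_1\ge x_0,\qquad \ell_{j+1}=\Psi(\ell_j),\qquad N(L)=\#\{j:\ell_j\le L\}.$$
Since $\Psi$ is increasing, another choice of $\ell_1$ changes $N$ by a bounded amount. For $g(x)=x^{-a}$ with $0<a<1$, we have $\Psi(x)=x^{1/a}$ and $N(L)=\log\log L/\log(1/a)+O(1)$.

## 3 Fluctuation floors

Counts are integers, so $h_t\equiv-\alpha t \pmod 1$. The average of $h$ over a block of length $n$ is therefore determined modulo one by the alarms of that block. These phases must become independent over a distance $n'$ with $n\,m(n')$ small, and independent phases cost variance.

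To add up the costs we use
$$\bar V(M)=\frac1{M^2}\sum_{s,t=1}^MV(|s-t|)=\frac2M\,\mathbb E\sum_{t=1}^M(h_t-\bar h)^2\ \le\ \max_{n\le M}V(n), \tag{3}$$
where $\bar h$ is the average of $h_1,\dots,h_M$.

**Lemma 1 (cost of one rung).** *Suppose the monitor forgets, and let $\varepsilon>0$. There is an integer $A\ge2$ such that, for all integers $n\ge A$ and $r\ge1$ with $n\,m(rn)\le1/A$,*
$$\bar V(Arn)\ge\bar V(n)+\kappa-\varepsilon .$$

*Proof.* Put $K=Ar$. For $0\le j<K$, let $H_j$ be the average of $h_t$ over the block $jn<t\le(j+1)n$, and let $\bar H$ be the average of the $H_j$. Splitting (3) into sums of squares within and between blocks gives
$$\bar V(Kn)=\bar V(n)+\frac2K\,\mathbb E\sum_j(H_j-\bar H)^2. \tag{4}$$

Let $\|x\|$ be the distance from $x$ to $\mathbb Z$. Then
$$x^2\ge\|x\|^2=\frac1{12}+\sum_{k\ge1}\frac{(-1)^k}{\pi^2k^2}\cos2\pi kx .$$
The constant and the terms with $k\alpha\in\mathbb Z$ add up to the average of $\|\cdot\|^2$ over $x+G$. For irrational $\alpha$ this average is $1/12$. For rational $\alpha$ it is the mean square of $b$ numbers spaced $1/b$ apart, which is at least their variance. In both cases it is at least $\kappa/2$. Hence
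$$\bar V(Kn)-\bar V(n)\ \ge\ \kappa-\sum_{k\ge1:\,k\alpha\notin\mathbb Z}\frac{2\,\mathbb E|\mu_k|}{\pi^2k^2},\qquad \mu_k=\frac1K\sum_j\exp(2\pi\mathrm ikH_j). \tag{5}$$

Fix $k$ with $k\alpha\notin\mathbb Z$ and write $z_j=\exp(2\pi\mathrm ikH_j)$. The sequence $T_t=\frac1n\sum_{u=1}^n(h_{t+u}-h_t)$ is stationary, and $H_j\equiv T_{jn}-jn\alpha\pmod1$. So $z_j$ is a function of the alarms in block $j$, and $|\mathbb Ez_j|=|\chi|$, where $\chi=\mathbb E\exp(2\pi\mathrm ikT_0)$. Moreover,
$$T_1\equiv T_0+\alpha+(h_{n+1}-h_1)/n\pmod 1 .$$
Since $T_1$ and $T_0$ have the same law,
$$|\chi|\,|1-\exp(2\pi\mathrm ik\alpha)|\le2\pi k\sqrt{V(n)}/n .$$

Now let $j'>j+r$, and resample all inputs up to the end of block $j$. The resulting copy of $z_{j'}$ is independent of $z_j$. It differs from $z_{j'}$ with probability at most $n\,m(rn)$. Thus $|\mathbb Ez_{j'}\bar z_j|\le|\chi|^2+2/A$. The pairs with $|j-j'|\le r$ form a fraction at most $3/A$ of all pairs, so
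$$\mathbb E|\mu_k|^2\le\frac5A+C_{k,\alpha}\sup_{n\ge A}\frac{V(n)}{n^2}.$$
By (2), this tends to zero as $A\to\infty$. Since $|\mu_k|\le1$, the series in (5) is below $\varepsilon$ for large $A$, uniformly over the admissible $n$ and $r$. ∎

**Theorem 1 (the floor under slow forgetting).**

*(i) Every monitor that forgets has $\sup_LV(L)=\infty$.*

*(ii) If $m=O(g)$ for a slow envelope $g$, then $\max_{n\le L}V(n)\ge(\kappa-o(1))N(L)$.*

*(iii) If $m(n)=O(n^{-a})$ with $0<a<1$, then*
$$\liminf_{L\to\infty}\frac{V(L)}{\log\log L}\ge\frac{\kappa}{\log(1/a)} .$$
*If $m(n)=O(1/n)$, then $\liminf_{L\to\infty}V(L)/\log L>0$.*

*Proof.* Fix $\varepsilon\in(0,\kappa)$ and take $A$ from Lemma 1. For every $n\ge A$ some $r$ is admissible. The lemma can therefore be iterated indefinitely, which proves (i).

Suppose $m\le Cg$ for an envelope $g$ and some $C\ge1$. Starting from an integer $n_1\ge\max(A,x_0)$, set
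$$r_i=\lceil\Psi(ACn_i)/n_i\rceil,\qquad n_{i+1}=Ar_in_i .$$
Then $n_i\,m(r_in_i)\le1/A$, so
$$\bar V(n_i)\ge(i-1)(\kappa-\varepsilon). \tag{6}$$

It remains to count the $n_i$. For $\lambda\ge1$ we have $\lambda\Psi(x)\le\Psi(\lambda x)$. With $B=2A^2C$ this gives
$$n_{i+1}\le2A\Psi(ACn_i)\le\Psi(Bn_i).$$
By induction, $n_{i+k}\le\Psi^k(B^kn_i)$, where $\Psi^k$ is the $k$-th iterate. If $g$ is slow and $k$ is fixed, then $B^kn_i\le\Psi(n_i)$ for large $i$, and so $n_{i+k}\le\Psi^{k+1}(n_i)$. Therefore
$$\#\{i:n_i\le L\}\ge\tfrac k{k+1}N(L)-O(1). \tag{7}$$
Combining (3), (6) and (7), and letting $k\to\infty$ and $\varepsilon\to0$, proves (ii). For $g(x)=2/x$ we have instead $n_{i+1}\le2Bn_i$, so the count in (7) is at least a positive multiple of $\log L$.

For (iii) we must pass to a single window length. Let $M<L$ and $\tilde h_t=h_{L+t}-h_t$. Each $\tilde h_t$ has second moment $V(L)$, so
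$$2V(L)\ge\frac1{M^2}\sum_{s,t=1}^M\mathbb E(\tilde h_s-\tilde h_t)^2 .$$
Write $\tilde h_s-\tilde h_t=(h_{L+s}-h_{L+t})-(h_s-h_t)$. The expected product of the two brackets is a signed sum of at most $M^2$ covariances, at lags at least $L-M$. By (2),
$$V(L)\ge\bar V(M)-M^2m(L-M).$$
Take for $M$ the largest $n_i$ not exceeding $L^{a/2}$, with $a=1$ in the last case. The error term is then bounded. Replacing $L$ by $L^{a/2}$ changes $\log\log L$ by an additive constant and $\log L$ by a constant factor. The claims follow from (6) and the counts above. ∎

Part (i) is also a consequence of [4]; the rates in (ii) and (iii) are the new content. At the rate $1/n$ the rungs become geometric. The next result shows that slightly faster forgetting leaves the variance linear.

**Theorem 2 (fast forgetting forces the binomial order).** *If $\limsup_n n\,m(n)<10^{-5}$, then $\liminf_LV(L)/L>0$. In particular this holds whenever $\sum_nm(n)<\infty$.*

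*Proof.* Put $\theta=10^{-5}$. Since $\alpha\notin\mathbb Z$, infinitely many $n$ satisfy $\cos2\pi n\alpha\le0$. Fix one for which $n'm(n')\le\theta$ for all $n'\ge n$.

Let $\Omega_i$ collect the inputs of the block $(i-1)n<t\le in$. Put
$$X_i=h_{in}-h_{(i-1)n},\qquad X_i^K=\mathbb E[X_i\mid\Omega_{i-K},\dots,\Omega_i],$$
so that
$$\mathbb E|X_i-X_i^K|\le n\,m(Kn)\le\theta/K. \tag{8}$$
For $M\ge10$ we have, with convergence in $L^2$,
$$h_{Mn}=S+\sum_{K=2,4,8,\dots}S_K,\qquad S=\sum_{i=1}^MX_i^1,\qquad S_K=\sum_{i=1}^M\big(X_i^K-X_i^{K/2}\big).$$
Let $P_r=\mathbb E[\,\cdot\mid\Omega_{\le r}]-\mathbb E[\,\cdot\mid\Omega_{\le r-1}]$, and define
$$\rho(Z)^2=\frac1M\sum_{r=1}^M\mathbb E\min\{(P_rZ)^2,1\}.$$
The functional $\rho$ is subadditive by Minkowski's inequality, and $\rho(Z)^2\le\operatorname{Var}(Z)/M$.

*The main term.* Let $\Gamma_r=\mathbb E[X_{r+1}^1\mid\Omega_r]$. These variables are i.i.d., and for $1\le r<M$,
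$$P_rS=X_r^1+\Gamma_r-\Gamma_{r-1}.$$
Because $X_r\equiv-n\alpha\pmod1$, (8) gives
$$\mathbb E\cos(2\pi P_rS)\le\cos(2\pi n\alpha)\,|\mathbb E\exp(2\pi\mathrm i\Gamma_0)|^2+2\pi\theta\le2\pi\theta .$$
Using $1-\cos2\pi x\le2\pi^2\min(x^2,1)$, we obtain $\rho(S)^2\ge0.9(1-2\pi\theta)/(2\pi^2)$. Hence $\rho(S)\ge0.2$.

*The corrections.* We use Burkholder's weak-type inequality [5]: a martingale bounded in $L^1$ by $\beta$, with differences $d_r$, satisfies $\mathbb P(\sum d_r^2>u)\le3\beta/\sqrt u$.

Split the terms of $S_K$ into consecutive groups of $K$, the last possibly shorter. The sum $Z$ of one group is centred and depends on at most $2K$ blocks. Therefore
$$\sum_r\mathbb E\min\{(P_rZ)^2,1\}\le\int_0^{2K}\frac{3\,\mathbb E|Z|}{\sqrt u}\,du=6\sqrt{2K}\;\mathbb E|Z| .$$
By (8), the values $\mathbb E|Z|$ of all the groups total at most $3\theta M/K$. Each block affects at most two groups. Hence
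$$\rho(S_K)^2\le\frac2M\cdot6\sqrt{2K}\cdot\frac{3\theta M}K\le\frac{51\,\theta}{\sqrt K},\qquad \sum_K\rho(S_K)\le\frac{\sqrt{51\theta}}{2^{1/4}-1}<0.12 .$$

It follows that $\rho(h_{Mn})\ge0.08$, so $V(Mn)\ge M/200$. Any other length $L$ has $|h_L-h_{Mn}|\le n$ for $M=\lfloor L/n\rfloor$. Finally, a summable nonincreasing sequence is $o(1/n)$. ∎

**Remark 1 (hypotheses).** Both theorems apply to any $\{0,1\}$-valued causal function of an i.i.d. sequence. Neither uses a threshold structure. Integrality is essential: the real-valued sequence $\alpha+\xi_t-\xi_{t-1}$ has finite memory and bounded partial-sum variance whenever $\xi_t$ is square integrable.

## 4 The dial tracker

The proof of Theorem 1 suggests keeping one phase for each rung, and reconciling it only with the phase one rung above.

Fix an envelope $g$ and its ladder. The seed at time $t$ consists of an integer $\Lambda_t\ge0$ with $\mathbb P(\Lambda_t\ge j)=1/\ell_j$ for $j\ge1$, together with independent uniform elements $U_{t,1},U_{t,2},\dots$ of $G$. The *dials* $\phi_j(t)\in G$ evolve by
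$$\phi_j(t+1)=\begin{cases}U_{t,j}&\text{if }\Lambda_t\ge j,\\ \phi_j(t)-\alpha&\text{otherwise.}\end{cases}$$
Each dial is determined by its latest redraw, so the dials are stationary functions of past seeds. With $\{x\}\in[0,1)$ denoting the fractional part, define the offsets and the dither by
$$Y_j(t)=\{\phi_j(t)-\phi_{j+1}(t)\},\qquad \zeta_t=\sum_{j\ge1}\big(Y_j(t+1)-Y_j(t)\big).$$
Only the terms with $j\le\Lambda_t$ can be nonzero. The *dial tracker* is
$$e_t=\mathbf 1\{s_t>q_t\},\qquad q_{t+1}=q_t+\eta(e_t-\alpha+\zeta_t), \tag{9}$$
started with $q_t/\eta\equiv\phi_1(t)\pmod1$. It coincides with (1) except at a fraction $1/\ell_1$ of the steps. For an interval $I$, write $J_I=\max_{t\in I}\Lambda_t$.

**Lemma 2 (the dither).** *Let $I$ be an interval of $L$ steps.*

*(i) $|\sum_{t\in I}\zeta_t|\le J_I$.*

*(ii) $\sum_{t\in I}\zeta_t$ has mean zero and variance*
$$\kappa\sum_{j\ge1}\big(1-(1-1/\ell_j)^L\big)=\kappa N(L)+O(1).$$

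*(iii) The recursion (9) preserves the congruence $q_t/\eta\equiv\phi_1(t)$.*

*Proof.* Take $I=[1,L]$ and $J=J_I$. Dials above $J$ rotate together throughout $I$, so
$$\sum_{t\in I}\zeta_t=\sum_{j\le J}\big(Y_j(L+1)-Y_j(1)\big).$$
This gives (i).

Condition on the whole sequence $(\Lambda_t)$. The dials at time $1$ are independent and uniform. Dials $1,\dots,J$ at time $L+1$ are uniform and independent of them and of each other. Hence the $2J$ offsets in the display are independent and uniform, each of variance $\kappa/2$. The sum thus has mean zero and variance $\kappa\,\mathbb EJ$, which is the stated series. Since $\ell_{j+1}\ge2\ell_j$,
$$|\mathbb EJ-N(L)|\le\sum_{\ell_j\le L}\exp(-L/\ell_j)+\sum_{\ell_j>L}L/\ell_j\le4 .$$

For (iii), the offsets telescope modulo one: $\sum_{j\le k}Y_j\equiv\phi_1-\phi_{k+1}$. Taking $k=\Lambda_t$ gives $\zeta_t\equiv\phi_1(t+1)-\phi_1(t)+\alpha$. ∎

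**Lemma 3 (confinement).** *For each $\beta\in(0,1)$ there is a stationary sequence $(Q_t)$, with all moments finite, such that every solution of*
$$x_{t+1}=x_t+\eta(\mathbf 1\{\xi_t>x_t\}-\beta+\zeta_t),\qquad t\ge s,$$
*satisfies $|x_t|\le|x_s|+Q_t$.*

The proof is in Appendix A.

**Theorem 3 (attainment).** *For every noise law $F$, gain $\eta>0$ and envelope $g$, the dial tracker has a stationary version with $\mathbb Ee_t=\alpha$,*
$$m(n)=O(g(n)),\qquad V(L)=\kappa N(L)+O\big(\sqrt{N(L)}\big).$$

*Proof. Stationary version.* Let $q_t^{(s)}$ be the run of (9) started at time $s$ from $\eta\{\phi_1(s)\}$. By Lemmas 2 and 3, it lies in the lattice $\eta(\phi_1(t)+\mathbb Z)$ and is bounded in modulus by $\eta+Q_t$. It therefore takes finitely many values as $s$ varies.

The update map sends neighbouring lattice points to equal or neighbouring points without reversing their order, so it is nondecreasing on the lattice. Consequently
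$$q_t=\limsup_{s\to-\infty}q_t^{(s)}$$
solves (9). It is a stationary function of the inputs before time $t$, with all moments finite. Taking expectations in (9) gives $\mathbb Ee_t=\alpha$.

*Variance.* Summing (9),
$$h_L=\frac{q_{L+1}-q_1}\eta-\sum_{t=1}^L\zeta_t .$$
The first term is bounded in $L^2$, and Lemma 2(ii) gives the variance of the second.

*Memory.* Take two stationary copies whose inputs agree at times $t\ge0$ and are independent before. Mark the second copy by primes, so that $\mathbb P(e_t\ne e_t')=m(t+1)$.

Except with probability $\exp(-n/\ell_1)$, dial $1$ is redrawn during $[0,n)$. In that case $\Delta_t=(q_t-q_t')/\eta$ is an integer for all $t\ge n$. When the alarms disagree, it is the copy with the lower threshold that alarms. Thus
$$|\Delta_{t+1}|\le|\Delta_t|-\mathbf 1\{e_t\ne e'_t\}+|\zeta_t-\zeta_t'| .$$
Summing over $n\le t<2n$ and using the monotonicity of $m$,
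$$n\,m(2n)\le n\exp(-n/\ell_1)+\frac{2\,\mathbb E|q_0|}\eta+\sum_{t=n}^{2n-1}\mathbb E|\zeta_t-\zeta'_t| . \tag{10}$$

The $j$-th terms of $\zeta_t$ and $\zeta_t'$ differ by at most $2$. They agree unless $\Lambda_t\ge j$ and dial $j+1$ was not redrawn during $[0,t)$. Since $1/\ell_j=g(\ell_{j+1})$, we get for $t\ge n\ge x_0$
$$\mathbb E|\zeta_t-\zeta'_t|\le2\sum_{j\ge1}g(\ell_{j+1})\exp(-n/\ell_{j+1}).$$
The numbers $g(\ell_{j+1})$ decrease at least geometrically, with ratio $1/2$. So the terms with $\ell_{j+1}\ge n$ total at most $2g(n)$.

For the other terms put $y=n/\ell_{j+1}>1$. Since $xg(x)$ is nondecreasing, such a term is at most $g(n)\,y\exp(-y)\le g(n)/y$. These terms also total at most $2g(n)$.

Now (10) gives $m(2n)\le8g(n)+O(1/n)$. Since $g(n)\ge2/n$ and $g(n)\le3g(2n+1)$, it follows that $m=O(g)$. ∎

A small null variance is useful only if the count still responds to faults. The dither does not depend on the scores, so the responses computed in [3] carry over.

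**Proposition 1 (the evidence identities survive).** *Run (9) from time $1$.*

*(i) If $q_1$ and all the scores lie in $[0,B]$, the scores being otherwise arbitrary, then*
$$|h_T|\le B/\eta+1+2J_{[1,T]} .$$
*Moreover, $\mathbb P(J_{[1,T]}>N(T)+k)\le2^{-k}$ for integers $k\ge0$.*

*(ii) Let $F$ be strictly increasing. Compare the null run with a run on the same noise and seeds whose scores are raised by $\delta>0$ from time $t_0$ on. Almost surely, the difference of their alarm counts is eventually within less than one of $\delta/\eta$. It is eventually equal to $\delta/\eta$ if $\delta\in\eta\mathbb Z$.*

*(iii) If $s_t=\xi_t+ct$ with $0\le c<\eta(1-\alpha)$, the alarm frequency tends to $\alpha+c/\eta$ almost surely.*

The proof is in Appendix A.

## 5 Worked cases

**Corollary 1 (three regimes).** *Among monitors of level $\alpha$ with $m(n)=O(n^{-a})$, the least possible growth of $V(L)$ is as follows.*

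| Exponent | Least growth of $V(L)$ | Attained by |
|---|---|---|
| $0<a<1$ | $(\kappa+o(1))\log\log L/\log(1/a)$ | dials with $\ell_{j+1}=\ell_j^{1/a}$ |
| $a=1$ | order $\log L$ | dials with $\ell_j=2^j$ |
| $a>1$ | order $L$ | independent alarms |

*Proof.* Combine Theorems 1(iii), 2 and 3. ∎

**Other envelopes.** Theorems 1(ii) and 3 identify the least growth of $\max_{n\le L}V(n)$ as $(\kappa+o(1))N(L)$ for every slow envelope. For $g(x)=(\log x)/x$ this is asymptotic to $\kappa\log L/\log\log L$. For $g(x)=1/\log x$ it is asymptotic to $\kappa\log^*L$, where $\log^*L$ is the number of logarithms needed to bring $L$ below $1$.

**Detection windows.** Suppose a ramp produces the excess alarm rate $c/\eta$. As in [3], let $L^*$ be the least $L$ with $Lc/\eta\ge z\sqrt{V(L)}$, for a fixed $z>0$. Substituting Corollary 1 and letting $c\to0$, the least value of $L^*$ is asymptotic to
$$\frac{z\eta}c\sqrt{\frac{\kappa\log\log(\eta/c)}{\log(1/a)}}\qquad(0<a<1).$$
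It has order $(\eta/c)\sqrt{\log(\eta/c)}$ at $a=1$, and order at least $(\eta/c)^2$ for $a>1$. In [3] the quadratic window results from calibrating on the wrong scale. Under fast forgetting it persists even with exact calibration of the count.

**Size of the dither.** Take $\alpha=0.1$, so that $\kappa=0.165$, and take $a=1/2$ with the ladder $4,16,256,2^{16},2^{32},\dots$. By the exact formula of Lemma 2(ii), the accumulated dither has variance below $0.8$ over every window of at most $2^{32}$ steps.

## 6 Related work

**Self-calibrating monitors.** The update (1) and its long-run guarantee come from adaptive conformal inference [1, 2]. The $1/L$ law, the evidence identities and the lattice coupling are due to Atarmla [3], whose appendix also notes that the chain is periodic for rational $\alpha$. Our inequality for $\Delta_t$ adapts his coupling. He remarks that sliding-window variants obey the identities to first order. Theorem 2 limits that remark: no stationary rule with a fixed finite window has even sublinear count variance.

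**Costs of long-run coverage.** Gui, Barber and Ma [6] and Liang, Ren and Chen [7] determine the trade-off between adversarial coverage and conditional coverage on i.i.d. data. Their cost is the distance from an oracle. Ours is dependence on the remote past, and our floors hold without any requirement of conditional accuracy or adversarial validity.

**Bounded fluctuations in one dimension.** The closest antecedent is the theorem of Aizenman, Goldstein and Lebowitz [4], in which bounded charge fluctuations force a cyclic factor. The idea of reading a phase from the count modulo one is taken from that line of work. Lemma 1 applies it at finite scales and makes the costs additive. Slow growth of number variance is studied under the name of hyperuniformity; see [8]. We know of no earlier sharp relation between that growth and a rate of forgetting.

**Degenerate sums.** Leonov [9] and Janson [10] describe stationary sums of bounded variance as coboundaries. Together with integrality, their results give the finite-window case of Theorem 2. Janson asks for usable criteria for positive asymptotic variance beyond $m$-dependence [10, Remark 1.9]. Theorem 2 is one such criterion for indicator sequences, and it does not require $m$ to be summable.

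**Borrowed tools.** The coefficient $m(n)$ is a coupling measure of the kind used by Wu [11]. The main term in Theorem 2 uses Gordin's martingale decomposition [12]. The stationary version in Theorem 3 uses the backward scheme of Loynes [13]. Summing variables refreshed at widely separated rates is the idea behind the Voss–McCartney generator of $1/f$ noise. Here the refreshed variables are phases, which is what allows the threshold's lattice to be forgotten.

## 7 Discussion

**What the $1/L$ law requires.** A count of bounded variance needs a phase that is remembered forever. Most of the benefit can be kept without one. At any forgetting exponent below one, the certificate's standard deviation grows only by a factor of order $\sqrt{\log\log L}$.

**Design consequences.** A requirement that replicas agree geometrically fast, or that old inputs be discarded outright, forces the binomial order on long windows. A polynomial requirement with exponent below one can be met by (9), without knowledge of the noise law and without changing the evidence budget.

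**Limitations.** The null is i.i.d., and the results are asymptotic in $L$ at fixed $\alpha$ and $\eta$. We report no simulations. The dial tracker is randomized, and the replicas in the definition of $m$ share their recent seeds as well as their recent scores. For general slow envelopes the floor concerns $\max_{n\le L}V(n)$; we prove it at every large $L$ only for power laws. At the rate $1/n$ we determine the order of the variance but not its coefficient.

**Outlook.** Consider the infimum of $\limsup_n n\,m(n)$ over monitors with $V(L)=o(L)$. Theorems 2 and 3 show that it is positive and finite. Its value, and the least variance growth exactly at that value, remain open.

## Appendix A. Deferred arguments

**Proof of Lemma 3.** Choose $R>0$ with $\mathbb P(\xi_0>R)=\beta-2\gamma$ for some $\gamma>0$. Let $u$ be the last time in $[s,t]$ at which $x_u\le R+|x_s|$. If $u=t$, the upper bound is immediate. Otherwise $x_r>R$ for $u<r<t$, and Lemma 2(i) gives
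$$x_t\le|x_s|+R+\eta+\eta W_t,\qquad W_t=\sup_{u<t}\Big[\sum_{u<r<t}\big(\mathbf 1\{\xi_r>R\}-\beta\big)+J_{[u,t)}\Big].$$
The sequence $(W_t)$ is stationary and nonnegative, and does not depend on $s$ or $x_s$.

Put $k=t-u-1$ and let $y>0$. By Hoeffding's inequality, the inner sum exceeds $y-\gamma k$ with probability at most $\exp(-2\gamma(y+\gamma k))$. Since $\ell_j\ge2^j$, the variable $J_{[u,t)}$ exceeds $y+\gamma k$ with probability at most $(k+1)2^{-y-\gamma k}$. Summing over $k\ge0$ shows that $\mathbb P(W_t>2y)$ decays exponentially in $y$.

The lower bound is symmetric, using an $R$ with $\mathbb P(\xi_0\le-R)<1-\beta$. ∎

**Proof of Proposition 1(i).** Let $J=J_{[1,T]}$. After the last time at which the threshold is at most $B$, no alarm occurs. Lemma 2(i) therefore gives $q_{T+1}\le B+\eta+\eta J$. After the last time at which the threshold is nonnegative, every step is an alarm, so $q_{T+1}\ge-\eta-\eta J$. Summing (9) gives the bound on $h_T$. The tail bound follows from
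$$\mathbb P(J>N(T)+k)\le T/\ell_{N(T)+k+1}\le2^{-k}.\qquad∎$$

**Proof of Proposition 1(ii).** Let $q^f$ be the faulted threshold. The dither is common to both runs, so the difference of the counts up to time $T$ is $(q^f_{T+1}-q_{T+1})/\eta$. From time $t_0$ on, $q^f-\delta$ is a run of (9) on the null scores.

Let $v$ be the null run started from $q_{t_0}-\eta\lfloor\delta/\eta\rfloor$. The gap $q_t-v_t$ is a nonnegative multiple of $\eta$. It falls by $\eta$ when $\xi_t\in(v_t,q_t]$ and is otherwise unchanged. While it is positive, it falls with conditional probability at least $F(v_t+\eta)-F(v_t)$, which is bounded below on compact sets.

By Lemma 3 and Fatou's lemma, $\liminf_t|v_t|<\infty$ almost surely. If the gap never closed, the conditional Borel–Cantelli lemma would give infinitely many falls, which is impossible. So $v_t=q_t$ eventually.

The runs $q^f-\delta$ and $v$ start less than $\eta$ apart, and coincide if $\delta\in\eta\mathbb Z$. A score that separates them moves their difference by $\eta$ towards zero and past it. They therefore remain less than $\eta$ apart, which proves the claim. ∎

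**Proof of Proposition 1(iii).** The process $x_t=q_t-ct$ satisfies the recursion of Lemma 3 with $\beta=\alpha+c/\eta\in(0,1)$. Since $Q_t$ and $\Lambda_t$ are stationary and integrable, $Q_T/T\to0$ and $J_{[1,T]}/T\to0$ almost surely. Summing the recursion gives $\frac1T\sum_{t\le T}e_t\to\beta$. ∎
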